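# Correlation Overlap and the Sample Complexity of Detecting Arbitrary Structures in High-Temperature Ising Ferromagnets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study testing the empty graph against an arbitrary finite family of zero-field ferromagnetic Ising models on $d$ vertices, with no assumption of symmetry or sparsity. When the coupling matrices have operator norm below a small absolute constant, we determine the minimax sample complexity up to constant factors and an additive $O(\log d)$ term. It is the reciprocal of an index formed from the moments of the inner product of two correlation matrices in the family. The proof compares Gaussian covariance testing with testing in white noise, and shows that for uniformly well-conditioned covariances the two thresholds agree to the same accuracy, even with far fewer samples than dimensions. Truncating the index gives a lower bound against low-degree polynomials and, under bounded susceptibility, a scan test that loses a logarithmic factor. The characterization fails by polynomial factors if correlations are replaced by edges, or if negative couplings are allowed.

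## 1. Introduction

The Ising model describes dependent binary variables through a graph. Often one does not need the whole graph, and only asks whether it contains a structure such as a clique, a matching or a ring of neighbors. The basic form of this question is to test the empty graph against a family of candidate structures.

Jin, Wang and Lu (2020) proposed that the difficulty of this problem is governed by how the candidates overlap. They derived a lower bound for oracle algorithms from a vertex overlap ratio, for structures with $s$ vertices and coupling at most $1/(4s)$. Their information-theoretic bounds concern dense structures and perfect matchings. This leaves a general question: *is there a notion of overlap that gives the sample complexity of every family?*

We answer it at high temperature. The relevant quantity is the overlap of the correlation matrices, which we summarize by an index $\omega$. Our contributions are as follows.

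1. For every finite family of zero-field ferromagnets whose couplings have sufficiently small operator norm, the sample complexity is $1/\omega$, up to constant factors and an additive $O(\log d)$. The structures may span all $d$ vertices. The upper bound needs only bounded susceptibility.
2. The same formula holds for every finite family of Gaussian covariance matrices with eigenvalues bounded above and away from zero.
3. For ferromagnets, the first $D$ overlap moments give a lower bound against polynomials of degree $2D$. Under bounded susceptibility they also give a scan over $(nd)^{O(D)}$ precomputed statistics, where $n$ is the sample size. For $D\le n$ the two bounds differ by a factor $O(\log(nd))$.
4. We show by example that the formula cannot be stated with edge overlaps, and does not extend to couplings of both signs.

The main difficulty is already present for Gaussians. With $n$ samples, the likelihood ratios of $N(0,I+C)$ and $N(0,I+C')$ have inner product
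$$\exp\Big\{\frac n2\sum_{j\ge1}\frac{\operatorname{tr}[(CC')^j]}{j}\Big\}.$$
The term $j=1$ is the overlap. The other terms correspond to the mixed loops in Lemma A.3 of Jin et al. They cannot be bounded by the overlap pair by pair, since two edge-disjoint matchings can form many alternating cycles. We avoid counting cycles. Instead we exchange samples for white noise one at a time, using a dimension-free entropy inequality.

### 1.1. Related Work

Cao, Neykov and Liu (2022) show that arboricity governs detection in ferromagnets. They assume couplings of bounded Frobenius norm, and their lower bound needs a negative association condition. Under further scaling conditions, their bounds match for the copies of a fixed graph on at most $d^{1/2-c}$ vertices. Daskalakis, Dikkala and Kamath (2019) treat unstructured alternatives. Particular Gaussian families are studied by Arias-Castro, Bubeck and Lugosi (2012) and Cai and Ma (2013), among others.

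For observations with independent entries, lower bounds through exponential moments of the overlap appear in Arias-Castro et al. (2008) and Addario-Berry et al. (2010). Choi, Patil and Rinaldo (2026) develop their low-degree versions and transfer them between exponential families.

The entries of a sample covariance matrix are dependent. In the Gaussian case the standardized matrix is close to white noise in total variation only when $n\gg d^3$ (Bubeck et al., 2016). Bresler and Harbuzova (2025) give reductions for sparse spikes when $n\gg d$. Our comparison concerns detection only, but it covers all well-conditioned families and applies once $n$ is of order $\log d$.

Several ideas in the proofs are borrowed. Lemma A.1 is a version, without the logarithmic factor and for Gaussian mixtures, of the entropy–Stein discrepancy inequality of Ledoux, Nourdin and Peccati (2015), and it uses their semigroup approach. Interpolation with a Gaussian side channel is standard in Bayesian inference (Barbier and Macris, 2019). Appendix C adapts the transportation argument of Marton (1996). The conditioning in Appendix D is in the spirit of Alweiss et al. (2021).

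### 1.2. Notation

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. In any dimension, $\gamma$ is the standard Gaussian measure and $Z$ is an independent draw from it. For a set $A$ of coordinates, $x^A=\prod_{u\in A}x_u$. The symbol $\asymp$ hides absolute constants.

## 2. Background

### 2.1. Structure Detection

Let $d\ge2$, and let $J$ be a symmetric $d\times d$ matrix with zero diagonal and nonnegative entries. The zero-field ferromagnet with couplings $J$ is
$$P_J(x)\propto\exp\Big(\sum_{u<v}J_{uv}x_ux_v\Big),\qquad x\in\{\pm1\}^d .$$
Its correlation matrix is $C_J=\mathbb E_J[XX^\top]-I$. We call the largest eigenvalue of $I+C_J$ its susceptibility. The null $P_0$ is uniform. A *ferromagnetic family* is a finite set $\mathcal J$ of nonzero coupling matrices of this kind.

A *Gaussian family* is a finite set of nondegenerate laws $P_J=N(0,I+C_J)$ with $C_J\ne0$, and its null is $P_0=\gamma$. Here $J$ is only an index, and $C_J$ may have negative entries and a nonzero diagonal.

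In both cases the minimax risk with $n$ samples is
$$R_n=\inf_\psi\Big\{P_0^{\otimes n}(\psi=1)+\max_{J\in\mathcal J}P_J^{\otimes n}(\psi=0)\Big\},$$
where tests may be randomized. The sample complexity is $n^*=\min\{n:R_n\le1/2\}$. For a prior $\pi$ on $\mathcal J$, let $P^n_\pi=\mathbb E_\pi P_J^{\otimes n}$ and $P_\pi=P_\pi^1$. The minimax theorem gives
$$R_n=\max_\pi\{1-\mathrm{TV}(P_\pi^n,P_0^{\otimes n})\}.$$

### 2.2. Correlation Overlap

Draw $J,J'$ independently from $\pi$, and set
$$Q=\langle C_J,C_{J'}\rangle,\qquad q_k(\pi)=\mathbb E\,Q^k=\|\mathbb E_\pi C_J^{\otimes k}\|_F^2\ge0 .$$

**Definition 2.1.** For $D\in\mathbb N\cup\{\infty\}$, the *correlation overlap index* of order $D$ is
$$\omega_D=\min_\pi\ \max_{1\le k\le D}\ \frac{q_k(\pi)^{1/k}}{k}.$$
We write $\omega=\omega_\infty$ and $\Lambda=\log(e+\max_J\|C_J\|_F^2)$.

The extrema are attained, because $Q$ is bounded and the set of priors is compact. For ferromagnets, $\Lambda=O(\log d)$. Expanding the exponential and using $(k/e)^k\le k!\le k^k$ gives
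$$t\le\frac1{2e\omega}\ \Longrightarrow\ \min_\pi\mathbb E\,e^{tQ}\le2\ \Longrightarrow\ t\le\frac1\omega\qquad(t>0). \tag{1}$$

Each $q_k$ is convex in $\pi$. Hence the uniform prior is optimal whenever $\mathcal J$ is an orbit of a group of vertex permutations. For $s$-cliques with a common coupling, $Q$ is proportional to $R(R-1)$, where $R$ is the number of shared vertices. This is how vertex overlap enters in that example.

### 2.3. Known Inequalities

We use the following results. The first three concern zero-field ferromagnets.

**(F1)** (Griffiths, 1967; Newman, 1975.) Every moment $\mathbb E_J[X_{u_1}\cdots X_{u_m}]$ is nonnegative and nondecreasing in $J$, and it vanishes for odd $m$. For even $m$ it is at most $\sum_{\mathcal P}\prod_{\{i,j\}\in\mathcal P}\mathbb E_J[X_{u_i}X_{u_j}]$, where $\mathcal P$ ranges over the pairings of $[m]$.

**(F2)** (Griffiths, 1967, part III.) Entrywise, $C_J\le J(I+C_J)$.

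**(F3)** (Fortuin, Kasteleyn and Ginibre, 1971; Ding, Song and Sun, 2023.) For every $h\in\mathbb R^d$, the measure proportional to $e^{h^\top x}P_J(x)$ satisfies $0\le\operatorname{Cov}(X_u,X_v)\le\mathbb E_J[X_uX_v]$.

**(F4)** (Hanson–Wright; see Rudelson and Vershynin, 2013.) There is an absolute constant $K_1$ with the following property. If $Y$ has independent coordinates with $\mathbb Ee^{tY_u}\le e^{vt^2/2}$ for all $t$, and $a$ is symmetric, then
$$\log\mathbb E\,e^{\lambda(Y^\top aY-\mathbb EY^\top aY)}\le K_1\lambda^2v^2\|a\|_F^2\qquad\text{for }0\le\lambda\le\frac1{K_1v\|a\|_{\rm op}}.$$

When $\|J\|_{\rm op}<1$, iterating (F2) gives $0\le C_J\le\sum_{k\ge1}J^k$ entrywise. Therefore, for either the operator or the Frobenius norm,
$$\|C_J\|\le\frac{\|J\|}{1-\|J\|}\qquad\text{whenever }\|J\|<1. \tag{2}$$

## 3. Main Results

Throughout, $\delta\in(0,1)$ and $b\ge1$.

### 3.1. Information Bounds

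**Theorem 3.1 (Ferromagnets).** There is an absolute constant $c_0\in(0,1/2]$, and there are positive constants $c=c(\delta)$ and $K=K(\delta,b)$, such that the following hold for every ferromagnetic family.

(a) Suppose that $\max_J\|C_J\|_{\rm op}\le c_0$, or that $\max_J\|C_J\|_F\le1/3$. If $n+\Lambda\le c/\omega$, then $R_n\ge1-\delta$.

(b) Suppose that $I+C_J\preceq bI$ for all $J$. If $n\ge K(1/\omega+\Lambda)$, then $R_n\le\delta$.

By (2), both parts apply when $\|J\|_{\rm op}\le c_0/2$ for all $J$. For graphs of maximum degree $\Delta$ and coupling $\theta$, it suffices that $\theta\Delta\le c_0/2$, whatever their size.

Both parts also apply in the regime $\theta\le1/(4s)$ of Jin et al., where $\|J\|_F\le1/4$. In that regime $\Lambda$ and $\omega$ are bounded, so $n^*\asymp1/\omega$.

**Theorem 3.2 (Gaussian covariances).** There are positive constants $c=c(\delta,b)$ and $K=K(\delta,b)$ such that the following hold for every Gaussian family.

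(a) If $I+C_J\succeq I/b$ for all $J$ and $n+\Lambda\le c/\omega$, then $R_n\ge1-\delta$.

(b) If $I+C_J\preceq bI$ for all $J$ and $n\ge K(1/\omega+\Lambda)$, then $R_n\le\delta$.

### 3.2. Comparison with White Noise

In the white noise experiment one observes the $d\times d$ matrix
$$U_s=\sqrt s\,C_J+Z,$$
and $U_s=Z$ under the null. From now on $s\ge0$ denotes this signal-to-noise ratio. Let $s^*$ be the infimum of the values of $s$ at which the minimax risk is at most $1/2$.

**Corollary 3.3.** Let a ferromagnetic family satisfy one of the norm conditions in Theorem 3.1(a). Let $n^*_G$ be the sample complexity of the Gaussian family with the same matrices $C_J$. Then
$$n^*+\Lambda\ \asymp\ n_G^*+\Lambda\ \asymp\ s^*+\Lambda\ \asymp\ 1/\omega+\Lambda .$$

For example, a matching with coupling $\theta$ has $C_J$ equal to $\tanh\theta$ times its adjacency matrix. So for $\theta\le c_0$ and any family of matchings, the corollary reduces Ising detection to the minimax version of the problem of Addario-Berry et al. (2010).

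These results rest on a comparison that holds for every prior. Let $H_\pi(n)=\mathrm{KL}(P_\pi^n\,\|\,P_0^{\otimes n})$, and let $W_\pi(s)$ be the corresponding divergence for $U_s$. Let $\widetilde H_\pi(n)\le H_\pi(n)$ be the divergence when each sample $X$ is replaced by $X+2\sqrt b\,Z$.

**Theorem 3.4.** Let $\Gamma_n$ be a sum of $n$ independent standard exponential variables, and let $N_t$ be Poisson with mean $t$.

(a) For a Gaussian family with $I+C_J\succeq I/b$, and with $\kappa=1+b/2$,
$$H_\pi(n)\le\mathbb E\,W_\pi(\kappa\Gamma_n).$$

(b) For a Gaussian or ferromagnetic family with $I+C_J\preceq bI$, and with $\lambda=1/(50K_1b^2)$,
$$W_\pi(\lambda t)\le\mathbb E\,\widetilde H_\pi(N_t).$$

Neither inequality involves $d$. The term $\Lambda$ in the preceding results comes only from the tails of $\Gamma_n$ and $N_t$.

### 3.3. Computational Bounds

Let $\widehat C=n^{-1}\sum_iX_iX_i^\top-I$. A *scan test* fixes a list of matrices before seeing the data, possibly at random. It rejects if $\langle a,\widehat C\rangle\ge\|a\|_F^2/4$ for some $a$ in the list.

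**Theorem 3.5.** Consider any ferromagnetic family.

(a) If $D<\infty$ and $n+D\le\delta^2/(2e\omega_D)$, then every polynomial $f$ of degree at most $2D$ in the $nd$ observed spins satisfies
$$\min_J\{\mathbb E_Jf-\mathbb E_0f\}\le\delta\sqrt{\operatorname{Var}_0f}.$$

(b) Let $D\le\infty$, and suppose $I+C_J\preceq bI$ for all $J$. If $n\ge K(\delta,b)\log(nd)/\omega_D$, then some scan test has risk at most $\delta$. Its list is finite and has at most $2\lceil\log(3/\delta)\rceil(8nd^2)^D$ matrices.

Take $D=\infty$ and compare with Theorem 3.1(a). Under either norm condition there, a scan of linear statistics of $\widehat C$ needs only $O((n^*+\Lambda)\log(nd))$ samples.

Part (a) restricts polynomials only. It is the usual low-degree evidence of hardness (Kunisky, Wein and Bandeira, 2022), which need not extend to all algorithms (Mao, 2026). In part (b) we do not claim that the list can be constructed efficiently.

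### 3.4. Two Counterexamples

**Proposition 3.6.** The following exist for arbitrarily large $d$.

(a) A ferromagnetic family with $\|J\|_F\le1/4$ and $n^*=O(1)$, for which the index defined with $J$ in place of $C_J$ is $O(d^{-1/2})$.

(b) A family of zero-field Ising models with couplings of both signs, with $\|J\|_{\rm op}$ and $\|C_J\|_{\rm op}$ tending to zero, for which $n^*=1$ and $\omega=O(d^{-1/8})$.

## 4. Conclusion

At sufficiently high temperature, the overlap of correlation matrices gives the sample complexity of every finite ferromagnetic family, up to constants and the additive term $\Lambda$. Two questions remain. Our upper bound holds for any bounded susceptibility, but our lower bound needs small correlation matrices, and we do not know whether bounded susceptibility suffices for it. We also do not know whether $\Lambda$ can be removed.

## Appendix

## A. Proof of Theorem 3.4: Comparison with White Noise

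Draw $J\sim\pi$. Given $J$, draw samples $X_1,X_2,\dots$ and $U_s$ independently. Let $F(j,s)$ be the divergence of the law of $(X_1,\dots,X_j,U_s)$ from its null law. Then $F(j,0)=H_\pi(j)$ and $F(0,s)=W_\pi(s)$. By convexity of the divergence, $F$ grows at most linearly in $j$ and $s$.

Let $\nu$ be the posterior of $J$ given $(X_1,\dots,X_j,U_s)$. The null is a product measure, so the chain rule gives
$$F(j+1,s)-F(j,s)=\mathbb E\,\mathrm{KL}(P_\nu\|P_0). \tag{3}$$

For any prior, $W(s)=\frac s2\mathbb E\|C_J\|_F^2-I(J;U_s)$. The mutual information $I(J;U_s)$ has derivative equal to half the minimum mean squared error of $C_J$ (Guo, Shamai and Verdú, 2005). Applying this conditionally on the samples gives
$$\partial_sF(j,s)=\tfrac12\,\mathbb E\big\|\mathbb E[C_J\mid X_1,\dots,X_j,U_s]\big\|_F^2. \tag{4}$$
We compare (3) and (4) in both directions.

### A.1. Proof of Part (a)

**Lemma A.1.** For a Gaussian family with $I+C_J\succeq I/b$ and any prior $\nu$,
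$$\mathrm{KL}(P_\nu\|\gamma)\le\Big(\frac b4+\frac12\Big)\,\mathbb E\big\|\mathbb E[C_J\mid X]\big\|_F^2,$$
where $J\sim\nu$ and $X\sim P_J$.

*Proof of Lemma A.1.* Let $Y_t=e^{-t}X+\sqrt{1-e^{-2t}}\,Z$. Given $J$, it has a centered Gaussian density $g_J$ with covariance $\Sigma_J=I+e^{-2t}C_J\succeq I/b$. Write
$$p=e^{-V}=\mathbb E_\nu g_J,\qquad M(y)=\mathbb E[C_J\mid Y_t=y],\qquad\varphi(t)=\mathbb E\|M(Y_t)\|_F^2 .$$
The mixture is finite, so all derivatives of $M$ and $V$ grow at most polynomially. This justifies the integrations by parts below.

For a vector field $v$, put
$$\mathcal Dv=-p^{-1}\operatorname{div}(pv)=\nabla V\cdot v-\operatorname{div}v .$$
Under $p$ we have $\mathbb E[f\,\mathcal Dv]=\mathbb E[\nabla f\cdot v]$. Also $\partial_i\mathcal Dv=\mathcal D(\partial_iv)+(\nabla^2V\,v)_i$. Hence
$$\mathbb E(\mathcal Dv)^2=\mathbb E[v^\top\nabla^2V\,v]+\mathbb E\sum_{i,k}\partial_iv_k\,\partial_kv_i .$$
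Direct differentiation gives
$$\nabla^2V(y)=\mathbb E[\Sigma_J^{-1}\mid Y_t=y]-\operatorname{Cov}(\Sigma_J^{-1}y\mid Y_t=y)\preceq bI.$$
Therefore
$$\mathbb E(\mathcal Dv)^2\le b\,\mathbb E|v|^2+\mathbb E\|\nabla v\|_F^2. \tag{5}$$

Each component satisfies $(I+e^{-2t}C_J)\nabla g_J=-yg_J$. Average this over $\nu$, and let $M_u$ be row $u$ of $M$. We obtain
$$\partial_up+y_up=-e^{-2t}\operatorname{div}(pM_u),\qquad\text{that is,}\qquad\partial_u\log(p/\gamma)=e^{-2t}\,\mathcal DM_u. \tag{6}$$

Let $L=\Delta-y\cdot\nabla$. Both $p$ and $pM_{uv}$ solve $\partial_tf=L^*f$. Differentiating $\varphi=\sum_{u,v}\int(pM_{uv})^2/p$ gives
$$\varphi'(t)=\sum_{u,v}\int p\,\big\{2M_{uv}\,LM_{uv}-L(M_{uv}^2)\big\}=-2\sum_{u,v}\mathbb E|\nabla M_{uv}|^2\le0. \tag{7}$$

By (5)–(7),
$$\mathbb E|\nabla\log(p/\gamma)|^2\le e^{-4t}\{b\varphi(t)-\varphi'(t)/2\}.$$
By de Bruijn's identity, the integral of the left side over $t\ge0$ is $\mathrm{KL}(P_\nu\|\gamma)$. Since $\varphi$ is nonnegative and nonincreasing, the integral of the right side is at most $b\varphi(0)/4+\varphi(0)/2$. ∎

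Apply the lemma to the posterior in (3), and then use (4). This gives
$$F(j,s)-F(j-1,s)\le\kappa\,\partial_sF(j,s).$$
Equivalently,
$$\partial_s\{e^{-s/\kappa}F(j,s)\}\ge-\kappa^{-1}e^{-s/\kappa}F(j-1,s).$$
Integrate from $s$ to $\infty$. The boundary term at infinity vanishes by linear growth, so
$$F(j,s)\le\mathbb E\,F(j-1,s+\kappa\Gamma_1).$$
Iterating $n$ times from $F(n,0)$ proves part (a). ∎

### A.2. Proof of Part (b)

We first record a consequence of Newman's inequality. Below, $A$ ranges over subsets of $[n]\times[d]$, and $\mathbb E_JX^A$ refers to $n$ independent samples.

**Lemma A.2.** For a ferromagnetic family, a prior $\pi$, and $r>0$ with $r\max_J\|C_J\|_{\rm op}<1$,
$$\sum_Ar^{|A|}\big(\mathbb E_\pi\mathbb E_JX^A\big)^2\le1+\chi^2\big(\mathbb E_\pi N(0,I+rC_J)^{\otimes n}\,\big\|\,\gamma\big).$$

*Proof of Lemma A.2.* The $n$ samples together form a ferromagnet. By (F1) and Wick's formula, $r^{|A|/2}\mathbb E_JX^A$ lies between zero and the expectation of $x^A$ under $N(0,I+rC_J)^{\otimes n}$. The monomials $x^A$ are orthonormal in $L^2(\gamma)$, so the claim follows from Bessel's inequality. ∎

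Let $\widetilde P_J$ denote the law of $Y=X+2\sqrt b\,Z$ for $X\sim P_J$.

**Lemma A.3.** Under the hypotheses of part (b), every prior $\nu$ satisfies
$$\frac\lambda2\,\|\mathbb E_\nu C_J\|_F^2\le\mathrm{KL}(\widetilde P_\nu\|\widetilde P_0)\le\max_J\|C_J\|_F^2 .$$

*Proof of Lemma A.3.* Let $a=\mathbb E_\nu C_J$, so that $\|a\|_{\rm op}\le b$. The function $f=\lambda(Y^\top aY-\mathbb E_0Y^\top aY)$ has mean $\lambda\|a\|_F^2$ under $\widetilde P_\nu$. By (F4) with $v=5b$, we have $\log\mathbb E_0e^f\le\lambda\|a\|_F^2/2$. The variational bound $\mathrm{KL}\ge\mathbb E_\nu f-\log\mathbb E_0e^f$ gives the first inequality.

For the second, convexity lets us fix $J$. For a ferromagnet, the likelihood ratio of $Y$ is
$$\sum_{A\subseteq[d]}\mathbb E_J[X^A]\prod_{u\in A}\tanh\frac{Y_u}{4b}.$$
Its null second moment is $\sum_Ar^{|A|}(\mathbb E_JX^A)^2$, where
$$r=\mathbb E_0\tanh^2\frac{Y_1}{4b}\le\frac{1+4b}{16b^2}\le\frac1{2b}.$$
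By Lemma A.2 this is at most $\det(I-r^2C_J^2)^{-1/2}$. For a Gaussian family, the second moment equals this expression with $r=1/(1+4b)$. In both cases $r\|C_J\|_{\rm op}\le1/2$, so
$$\mathrm{KL}\le\log(1+\chi^2)\le r^2\|C_J\|_F^2\le\|C_J\|_F^2.\qquad∎$$

Now define $F$ with the noisy samples $Y_i$ in place of $X_i$. Identities (3) and (4) remain valid, and Lemma A.3 gives
$$F(j+1,s)-F(j,s)\ge\lambda\,\partial_sF(j,s).$$
Put $G(t,s)=\mathbb EF(N_t,s)$. Then
$$\partial_tG=\mathbb E[F(N_t+1,s)-F(N_t,s)]\ge\lambda\,\partial_sG .$$
Thus $\tau\mapsto G(\tau,\lambda(t-\tau))$ is nondecreasing on $[0,t]$. Comparing its endpoints proves part (b). ∎

## B. Proof of Information Lower Bounds

It suffices to find $c'$ and $\kappa_0$ such that
$$n+\Lambda\le c'/\omega\quad\Longrightarrow\quad H_\pi(n)\le\kappa_0\ \text{ for some prior }\pi. \tag{8}$$
Indeed, take $j=\lceil\kappa_0/\delta^2\rceil$ and $c=c'/j$, and apply (8) with $jn$ samples. Divergence from a product measure is superadditive, so $H_\pi(n)\le H_\pi(jn)/j\le\delta^2$. Pinsker's inequality then gives $R_n\ge1-\delta$.

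### B.1. Proof of Theorem 3.2(a): Gaussian Families

Put $x=4(n+\Lambda)$. Since $\Gamma_n\mathbf 1\{\Gamma_n>x\}\le4e^{\Gamma_n/2-x/4}$ and $\mathbb Ee^{\Gamma_n/2}=2^n$, we have
$$\mathbb E[\Gamma_n\mathbf 1\{\Gamma_n>x\}]\le4e^{-\Lambda}.$$
The function $W_\pi$ is nondecreasing, and $W_\pi(s)\le se^\Lambda/2$. Theorem 3.4(a) therefore gives
$$H_\pi(n)\le W_\pi(\kappa x)+2\kappa .$$
The likelihood ratio of $U_s$ has null second moment $\mathbb Ee^{sQ}$, so $W_\pi(s)\le\log\mathbb Ee^{sQ}$. By (1),
$$4\kappa(n+\Lambda)\le\frac1{2e\omega}\quad\Longrightarrow\quad H_\pi(n)\le1+2\kappa\ \text{ for some }\pi. \tag{9}$$
This proves (8). ∎

### B.2. Proof of Theorem 3.1(a): Ferromagnets

Lemma A.2 compares $\chi^2$ divergences, whereas (9) bounds a Kullback–Leibler divergence. The next lemma closes this gap by adding noise and changing the prior. Let $T_\rho G$ be the law of $\rho Y+\sqrt{1-\rho^2}\,Z$ for $Y\sim G$.

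**Lemma B.1.** For each $\alpha>0$ there is $\rho=\rho(\alpha)\in(0,1)$ with the following property. Let $\{G_J\}$ be finitely many Gaussian measures on $\mathbb R^m$, with arbitrary means and with covariances between $I/2$ and $3I/2$. If every test of $\gamma$ against $\{G_J\}$ has risk at least $\alpha$, then some prior $\pi'$ satisfies
$$\chi^2(\mathbb E_{\pi'}T_\rho G_J\,\|\,\gamma)\le1.$$

*Proof of Lemma B.1.* Choose $u>0$ with $e^{-u^2/3}+(e^{2u}-1)^{-1}<\alpha$, and set $\rho=e^{-2u-1}/3$. Suppose the conclusion fails. We construct a test with risk below $\alpha$.

The functions $f_J=dT_\rho G_J/d\gamma-1$ lie in $L^2(\gamma)$, and their convex hull is at distance more than 1 from zero. Normalizing its nearest point gives a mean-zero unit vector $p$ with $\mathbb E_\gamma[f_Jp]>1$ for all $J$.

Write $p=\sum_{k\ge1}p_k$ for the decomposition by Hermite degree. Then $\sum_k\rho^k\mathbb E_{G_J}p_k>1$. So for each $J$ there is a degree $k$ with
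$$\mathbb E_{G_J}p_k\ge(2\rho)^{-k}. \tag{10}$$

For $p_k\ne0$, define the positive function
$$S_k(y)=\Big\{\mathbb E\,p_k\Big(\frac{y+Z}{\sqrt2}\Big)^2\Big\}^{1/2}.$$
The test rejects if $S_k(Y)\ge e^{uk}$ for some $k$. Under $\gamma$ we have $\mathbb ES_k^2\le1$. The type I error is therefore at most $\sum_ke^{-2uk}=(e^{2u}-1)^{-1}$.

A polynomial $g$ of degree at most $k$ satisfies $\mathbb E|\nabla g(Z)|^2\le k\,\mathbb Eg(Z)^2$, by its Hermite expansion. Apply this to $g(z)=p_k((y+z)/\sqrt2)$. Cauchy–Schwarz gives $|\nabla S_k^2|\le2\sqrt k\,S_k^2$, so $\log S_k$ is $\sqrt k$-Lipschitz. By Gaussian concentration, $\log S_k$ is sub-Gaussian under $G_J$ with variance proxy $3k/2$.

Fix $J$, and take $k$ as in (10). By Jensen's inequality and Mehler's formula,
$$\mathbb E_{G_J}S_k\ge\mathbb E_{G_J}\,p_k\Big(\frac{Y+Z}{\sqrt2}\Big)=2^{-k/2}\,\mathbb E_{G_J}p_k\ge e^{(2u+1)k}.$$
Sub-Gaussianity gives
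$$\mathbb E_{G_J}\log S_k\ge\log\mathbb E_{G_J}S_k-3k/4\ge2uk,$$
and then $G_J(S_k<e^{uk})\le e^{-u^2k/3}\le e^{-u^2/3}$. The risk is below $\alpha$, a contradiction. ∎

We combine this lemma with the Bretagnolle–Huber inequality: if $\mathrm{KL}(\mathbb E_\pi G_J\|\gamma)\le h$ for some prior, then every test has risk at least $e^{-h}/2$.

**The operator norm case.** Let $\rho=\rho(e^{-5}/2)$, and define $c_0=\rho^2/2$. Consider the Gaussian family $N(0,I+\rho^{-2}C_J)$. Its covariances lie between $I/2$ and $3I/2$. Its index is $\rho^{-4}\omega$, and its value of $\Lambda$ is at most $\Lambda+4\log(1/\rho)$.

Apply (9) to this family with $b=\kappa=2$. If $n+\Lambda\le c'/\omega$ for a small absolute constant $c'$, some prior gives its $n$ samples divergence at most 5. Lemma B.1, applied in $\mathbb R^{nd}$, yields a prior $\pi'$ with
$$\chi^2\big(\mathbb E_{\pi'}N(0,I+C_J)^{\otimes n}\,\big\|\,\gamma\big)\le1 .$$
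By Parseval's identity on the cube and Lemma A.2 with $r=1$, the Ising mixture satisfies $\chi^2(P^n_{\pi'}\|P_0^{\otimes n})\le1$. Thus (8) holds with $\kappa_0=\log2$.

**The Frobenius norm case.** Here a direct bound suffices. We also use it in Appendix D.

**Lemma B.2.** For any ferromagnetic family and prior $\pi$,
$$w_k:=\sum_{|A|=2k}\big(\mathbb E_\pi\mathbb E_JX^A\big)^2\le\frac{q_k(\pi)}{k!}\prod_{i=0}^{k-1}\Big(\frac n2+i\Big).$$

*Proof of Lemma B.2.* For a pairing $\mathcal P$ of $[2k]$, define the tensor
$$B_{\mathcal P}(u_1,\dots,u_{2k})=\mathbb E_\pi\prod_{\{i,j\}\in\mathcal P}(C_J)_{u_iu_j}.$$
Its squared norm is $q_k$. Apply (F1), and enlarge the sum from sets to all sequences of $2k$ elements of $[n]\times[d]$. This gives
$$w_k\le\frac1{(2k)!}\sum_{\mathcal P,\mathcal P'}n^{c(\mathcal P,\mathcal P')}\langle B_{\mathcal P},B_{\mathcal P'}\rangle .$$
Here $c(\mathcal P,\mathcal P')$ is the number of cycles of $\mathcal P\cup\mathcal P'$, since the sample index must be constant on each cycle.

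Each inner product is at most $q_k$. Moreover $\sum_{\mathcal P'}n^{c(\mathcal P,\mathcal P')}=n(n+2)\cdots(n+2k-2)$, because by Wick's formula both sides equal $\mathbb E|Z|^{2k}$ for $Z\in\mathbb R^n$. There are $(2k)!/(2^kk!)$ choices of $\mathcal P$, which proves the claim. ∎

Let $\pi$ attain $\omega$, and suppose $n\omega\le1/(4e)$. For $k\le n$, the lemma gives $w_k\le(2en\omega)^k\le2^{-k}$. For $k>n$, the bound $Q\le1/9$ gives
$$w_k\le9^{-k}\binom{n+k-1}{k}\le(4/9)^k.$$
Odd moments vanish, so $\chi^2(P_\pi^n\|P_0^{\otimes n})=\sum_{k\ge1}w_k\le2$. This proves (8) and completes the proof. ∎

## C. Proof of Information Upper Bounds

We prove Theorems 3.1(b) and 3.2(b) together. The first step turns a lower bound on the risk into an upper bound on a divergence.

**Lemma C.1.** Suppose $I+C_J\preceq bI$ for all $J$. If $R_n>\delta$, then $\widetilde H_{\pi'}(n)\le8\log(1/\delta)$ for some prior $\pi'$.

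*Proof of Lemma C.1.* A bar denotes convolution with $N(0,2bI)$. The density $e^{-V}$ of $\bar P_J$ satisfies
$$\nabla^2V(y)=\frac I{2b}-\frac{\operatorname{Cov}(X\mid X+\sqrt{2b}\,Z=y)}{4b^2}.$$
The conditional covariance is at most $bI$. For Gaussians this is immediate. For ferromagnets, conditioning adds an external field. By (F3), the conditional covariance is then entrywise between $0$ and $I+C_J$, so its operator norm is at most $b$.

Thus $\nabla^2V\succeq I/(4b)$. The same holds for the null and for $n$-fold products. By Otto and Villani (2000), each such measure $\bar P$ satisfies
$$\mathcal W_2^2(\,\cdot\,,\bar P)\le8b\,\mathrm{KL}(\,\cdot\,\|\bar P), \tag{11}$$
where $\mathcal W_2$ is the quadratic Wasserstein distance.

Write $p_J,p_\pi,p_0$ for the $n$-sample densities. Choose $\pi$ with $z:=\int\min(p_\pi,p_0)>\delta$. Define a probability law on pairs $(J,x)$ by
$$\mu(J,x)=z^{-1}\pi(J)\,p_J(x)\min\{1,p_0(x)/p_\pi(x)\}.$$
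Let $\pi'$ and $\mu_X$ be its marginals, and let $\mu_J$ be the law of $x$ given $J$. Since $\mu\le\pi(J)p_J/\delta$ and $\mu_X\le p_0/\delta$, the chain rule gives
$$\mathbb E_{\pi'}\mathrm{KL}(\mu_J\|p_J)\le\log(1/\delta),\qquad\mathrm{KL}(\mu_X\|p_0)\le\log(1/\delta).$$

Convolution does not increase these divergences. By (11) and the convexity of $\mathcal W_2^2$, both $\bar p_{\pi'}$ and $\bar p_0$ are within squared distance $8b\log(1/\delta)$ of $\bar\mu_X$. Hence
$$\mathcal W_2^2(\bar p_{\pi'},\bar p_0)\le32b\log(1/\delta).$$
Convolve once more with $N(0,2bI)$. By convexity of the divergence along an optimal coupling, the resulting divergence is at most $\mathcal W_2^2/(4b)$. The total noise variance is now $4b$, so this divergence is $\widetilde H_{\pi'}(n)$. ∎

Suppose that $n\ge2\Lambda$ and $R_n>\delta$. Take $\pi'$ from the lemma, and put $t=n/8$. Then
$$\mathbb E[N_t\mathbf 1\{N_t>n\}]=t\,\mathbb P(N_t\ge n)\le t(e/8)^n\le e^{-n/2}\le e^{-\Lambda}.$$
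The function $\widetilde H_{\pi'}$ is nondecreasing. By convexity and Lemma A.3, $\widetilde H_{\pi'}(j)\le je^\Lambda$. Theorem 3.4(b) therefore gives
$$W_{\pi'}(\lambda n/8)\le8\log(1/\delta)+1 .$$

Apply Lemma B.1 to the white noise experiment at $s=\lambda n/8$. The operator $T_\rho$ changes $s$ to $\rho^2s$. We obtain $\rho$, depending only on $\delta$, and a prior with $\mathbb E\exp(\rho^2\lambda nQ/8)\le2$. By (1), $n\le8/(\rho^2\lambda\omega)$.

Hence $R_n\le\delta$ whenever $n\ge2\Lambda$ and $n>8/(\rho^2\lambda\omega)$. This proves both upper bounds. ∎

*Proof of Corollary 3.3.* Either norm condition gives $I/2\preceq I+C_J\preceq2I$. Theorems 3.1 and 3.2 then give the claims for $n^*$ and $n_G^*$.

If $s<1/(2e\omega)$, then by (1) some prior makes the white noise $\chi^2$ divergence smaller than 1, so the risk exceeds $1/2$. Conversely, if the risk at $s$ exceeds $1/2$, Lemma B.1 and (1) give $s\le1/(\rho(1/2)^2\omega)$. Thus $s^*\asymp1/\omega$. ∎

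## D. Proof of Theorem 3.5: Computational Bounds

### D.1. Proof of Part (a)

Let $\pi$ attain $\omega_D$. For $k\le D$, Lemma B.2 gives
$$w_k\le\{e(n+D)\omega_D\}^k\le(\delta^2/2)^k.$$
Hence $\sum_{k=1}^Dw_k\le\delta^2$. Expand $f$ in the monomials $x^A$ and apply Cauchy–Schwarz. This gives $\mathbb E_\pi\mathbb E_Jf-\mathbb E_0f\le\delta\sqrt{\operatorname{Var}_0f}$, which implies the claim. ∎

### D.2. Proof of Part (b)

For $K$ large, the hypothesis implies $n\omega_D\ge1$. Put $\eta=1/(4nd^2)$. Call $(k,a)$ *admissible* if $1\le k\le D$, the matrix $a$ is a convex combination of the $C_J$, and $\|a\|_F^2\ge k\omega_D/2$. Let
$$\mathcal B_a=\{J:\langle a,C_J\rangle\ge\|a\|_F^2/2\}.$$

**Lemma D.1.** For every prior $\pi$ there is an admissible pair $(k,a)$ with $\pi(\mathcal B_a)\ge\eta^k$.

*Proof of Lemma D.1.* Let $k\ge1$ be the least integer with $q_k\ge(k\omega_D)^k$. By Definition 2.1, $k\le D$. With $q_0=1$, minimality gives $q_{k-1}\le(k\omega_D)^{k-1}$.

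For a sequence $E$ of $k-1$ matrix positions, let $C_J^E\in[0,1]$ be the product of the corresponding entries of $C_J$. Put $p_E=\mathbb E_\pi C_J^E$. When $p_E>0$, put $a_E=\mathbb E_\pi[C_J^EC_J]/p_E$. Then
$$q_{k-1}=\sum_Ep_E^2,\qquad q_k=\sum_Ep_E^2\|a_E\|_F^2 .$$
The terms with $\|a_E\|_F^2<k\omega_D/2$ contribute at most $q_k/2$ to the second sum. So some $a=a_E$ makes $(k,a)$ admissible and satisfies
$$p_E^2\|a\|_F^2\ge\frac{\omega_D^k}{2d^{2k-2}}.$$

Since $\langle a,C_J\rangle\le d^2$,
$$p_E\|a\|_F^2=\mathbb E_\pi[C_J^E\langle a,C_J\rangle]\le\tfrac12p_E\|a\|_F^2+d^2\pi(\mathcal B_a).$$
Using $p_E\ge p_E^2$, we conclude that $\pi(\mathcal B_a)\ge\omega_D^k/(4d^{2k})\ge\eta^k$. ∎

Admissibility forces $k\le2d^2/\omega_D$, so there are finitely many distinct pairs $(k,\mathcal B_a)$. By the lemma and the minimax theorem, there is a finitely supported distribution on admissible pairs such that
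$$\mathbb E\big[\eta^{-k}\mathbf 1\{J\in\mathcal B_a\}\big]\ge1\qquad\text{for every }J.$$
Thus every $J$ has a level $k_J$ with $\mathbb P(k=k_J,\ J\in\mathcal B_a)\ge(\eta/2)^{k_J}$.

For each level $k$ in the support, draw $\lceil\log(3/\delta)\rceil(8nd^2)^k$ matrices independently from the conditional distribution at that level. The resulting list has the stated size. For each $J$, with probability at least $1-\delta/3$ it contains a matrix $a$ with $J\in\mathcal B_a$.

Under the null, apply (F4) with $v=1$ and parameter $1/(8K_1b)$. For a matrix of level $k$ this gives
$$P_0^{\otimes n}\big(\langle a,\widehat C\rangle\ge\|a\|_F^2/4\big)\le\exp\Big(-\frac{n\|a\|_F^2}{64K_1b}\Big)\le(nd)^{-Kk/(128K_1b)}.$$
For $K$ large, the sum over the list is at most $\delta/3$.

Under $P_J$, write $\Sigma=I+C_J$. The entries of $a$ are nonnegative, so (F1) gives
$$\operatorname{Var}_J(X^\top aX)\le2\operatorname{tr}(a\Sigma a\Sigma)\le2b^2\|a\|_F^2 .$$
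If $J\in\mathcal B_a$, Chebyshev's inequality shows that $\langle a,\widehat C\rangle<\|a\|_F^2/4$ has probability at most $64b^2/(n\omega_D)$. This is at most $\delta/3$ for $K$ large. Adding the three errors completes the proof. ∎

## E. Proof of Proposition 3.6: Counterexamples

### E.1. Proof of Part (a)

Let $\ell\ge2$, $d=\ell+10\ell^2$ and $\theta=1/(8\ell)$. Fix a set $S_0$ of $\ell$ vertices. For each set $S$ of $\ell$ other vertices, put coupling $\theta$ on all edges between $S_0$ and $S$. Then $\|J\|_F\le1/4$.

Let $u\ne v$ be in $S_0$. Deleting all edges not incident to $u$ or $v$ leaves $\ell$ parallel paths of length two. By (F1),
$$(C_J)_{uv}\ge\tanh(\ell\tanh^2\theta)\ge c/\ell$$
for an absolute constant $c>0$. Hence $Q\ge c^2/2$ for every pair $J,J'$, and so $\omega\ge c^2/2$. Theorem 3.1(b) gives $n^*=O(1)$.

On the other hand, $\langle J,J'\rangle=|S\cap S'|/(32\ell)$. Under the uniform prior, the usual comparison of hypergeometric and binomial variables gives
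$$\mathbb Ee^{|S\cap S'|}\le\Big(1+\frac{e-1}{10\ell}\Big)^\ell\le2.$$
By the argument for (1), the index defined from the couplings is at most $1/(32\ell)=O(d^{-1/2})$. ∎

### E.2. Proof of Part (b)

Let $\mathsf H$ be the $4\times4$ Sylvester–Hadamard matrix, which is symmetric. For small $\theta>0$, consider eight spins $(x,z)$ with law proportional to $\exp(\theta z^\top\mathsf Hx)$.

If $x_1x_2x_3x_4=1$, then $\mathsf Hx$ has one entry $\pm4$ and three zeros. Otherwise all its entries are $\pm2$. Summing over $z$ shows that $x$ has density $1+\beta x_1x_2x_3x_4$ relative to the uniform law, where
$$\beta=\frac{\cosh4\theta-\cosh^42\theta}{\cosh4\theta+\cosh^42\theta}=-(8+o(1))\theta^4 .$$
The same holds for $z$. So the only nonzero pair correlations are between $x$ and $z$, and
$$|\mathbb E\,x_iz_j|=|\mathbb E\,x_i\tanh(\theta(\mathsf Hx)_j)|\le4\theta.$$

Take $m=\lceil\theta^{-8}\rceil$ independent copies of this model. Place the $4m$ spins of type $x$ at fixed vertices. Give each spin of type $z$ its own block of $12m$ vertices, and let the family range over all placements within these blocks. Unused vertices are isolated. Then
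$$d=4m+48m^2\asymp\theta^{-16},\qquad\|J\|_{\rm op}=2\theta,\qquad\|C_J\|_{\rm op}\le16\theta.$$

Under the uniform prior, $Q$ is at most $128\theta^2$ times the number of coinciding placements. That number is $\mathrm{Binomial}(4m,1/(12m))$, so
$$\mathbb E\exp\{Q/(128\theta^2)\}\le e^{(e-1)/3}\le2.$$
By (1), $\omega\le128\theta^2=O(d^{-1/8})$.

Finally, take one sample and add the $m$ products $x_1x_2x_3x_4$. The sum has mean $0$ under the null and mean $\beta m$ under every alternative. Its variance is at most $m$ in both cases. Thresholding at $\beta m/2$ has risk at most $8/(\beta^2m)$, which tends to $1/8$ as $\theta\to0$. Hence $n^*=1$ for small $\theta$. ∎
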